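\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\nrm}[1]{\lVert #1\rVert_{\infty}}
\newcommand{\Pt}{\mathbf{P}}
\newcommand{\Ph}{\widehat{\mathbf{P}}}
\newcommand{\Qt}{\widetilde{Q}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\Th}{\widehat{\mathcal{T}}}
\newcommand{\TV}{\varUpsilon_{TV}}

\begin{document}

\title{A One-Inequality Proof of the Error Bound for Behavioral Advantage Corrected Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In offline reinforcement learning (RL), behavioral advantage corrected policy evaluation (BAC-PE) pulls the critic of a learned policy toward the critic of the behavior policy. Its main guarantee, due to Dong, Huang, Pang, and Chen, bounds the error of the corrected \emph{Q}-function by the policy mismatch and the transition error. The original proof chains three perturbation estimates, one of them quoted from earlier work. This paper gives a self-contained proof that needs only one. The behavior critic is itself a BAC-PE fixed point, so a single inequality, written for an arbitrary evaluated policy, controls first the behavior critic and then the learned critic. The resulting bound holds for every discount factor $\gamma\in(0,1)$ and correction coefficient $\eta\ge0$, and neither of its two coefficients can be lowered. It implies the original bound whenever $\gamma+\eta<1$. The original statement leaves this condition implicit and fails without it.
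\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{ffline} RL evaluates and improves a policy from data that another policy has already collected. The learner cannot test its value estimates in the environment, so critics are commonly regularized. It then matters how far a regularized critic can lie from the true \emph{Q}-function.

One family of regularizers takes the values of the behavior policy as a reference \cite{Shi2023,Huang2024a}. BAC-PE, introduced by Dong \emph{et al.} \cite{Dong2026}, belongs to this family. It adds to the Bellman backup $\eta$ times the difference between the behavior critic and the current critic. The main theorem of that work \cite[Theorem~4]{Dong2026} bounds the error of the resulting fixed point in terms of two total variation distances. Its proof has three stages. A lemma from \cite{Huang2024b} compares the true values of the two policies. A resolvent calculation compares the true and estimated values of the behavior policy. A third calculation passes to the corrected critic. The last stage counts the correction as an additional source of error, which raises the discount from $\gamma$ to $\gamma+\eta$. A similar treatment of a different corrected operator in \cite{Chen2025} also requires the correction to be small.

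A second line of work studies how values respond to changes in the model. The simulation lemma \cite{Kearns2002} bounds the effect of transition errors, and its tight form is given in \cite{Lobel2024}. Heuristic-guided RL \cite{Cheng2021} and its offline version \cite{Geng2023} show that blending a reference value into the backup lowers the effective discount. These results compare one fixed policy across two models, or bound the bias in terms of the given reference. In BAC-PE the reference is itself an estimate, made for a different policy, and its error has to be bounded as well.

This paper handles the reference and the learned critic with the same inequality. The contributions are as follows:
\begin{enumerate}
\item The main theorem of \cite{Dong2026} is derived from one inequality, read at two policies. The proof (Appendix~\ref{app:bound}) uses no auxiliary perturbation lemma and inverts no operator.
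\item The same lines give a bound that is valid for all $\eta\ge0$. Where the original bound is valid, the new one equals it times $(1-\gamma-\eta)/(1-\gamma+\eta)$.
\item Two-state examples show that the new coefficients are optimal, and that the convergence theorem and the error bound of \cite{Dong2026} both need $\gamma+\eta<1$.
\end{enumerate}

Compared with earlier work, the argument differs as follows. Subtracting two Bellman equations and taking norms is the standard proof of the simulation lemma, as reproduced in \cite{Lobel2024}. Viewing a blended backup as one with a smaller discount comes from \cite{Cheng2021}, and the damping in Theorem~\ref{thm:conv} is classical averaging \cite{Mann1953}. None of these devices is claimed as new. The step added here is to let the evaluated policy vary while the comparison function stays fixed. The two lemmas of \cite{Dong2026} then become special cases of the inequality they were used to complete. We know of no earlier proof of the theorem other than that of \cite{Dong2026}.

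\section{Preliminaries}
\subsection{Online Reinforcement Learning}
Consider a Markov decision process with measurable state and action spaces, finite or not. Its transition kernel is $\mathbb{P}$, its discount factor is $\gamma\in(0,1)$, and its measurable reward satisfies $|r|\le\overline r$. All \emph{Q}-functions are bounded and measurable, so they form a Banach space under the supremum norm $\nrm{\cdot}$. For a policy $\nu$, let
\begin{align*}
\Pt^{\nu}Q(s,a)=\mathbb{E}_{s'\sim\mathbb{P}(\cdot|s,a),\,a'\sim\nu(\cdot|s')}\big[Q(s',a')\big].
\end{align*}
Since $\Pt^\nu$ takes averages, $\nrm{\Pt^\nu Q}\le\nrm{Q}$. The true \emph{Q}-function of the learned policy $\pi$ satisfies
\begin{align}\label{eq:bellman}
Q^{\pi}=r+\gamma\Pt^{\pi}Q^{\pi},\qquad \nrm{Q^\pi}\le\frac{\overline r}{1-\gamma}.
\end{align}

\subsection{Offline Reinforcement Learning}
The data come from a behavior policy $\mu$ and yield an estimated kernel $\widehat{\mathbb{P}}$. Define $\Ph^\nu$ like $\Pt^\nu$, with $\widehat{\mathbb{P}}$ in place of $\mathbb{P}$. The behavior critic $\Qh^\mu$ is the unique solution of
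\begin{align}\label{eq:behavior}
\Qh^{\mu}=r+\gamma\Ph^{\mu}\Qh^{\mu}.
\end{align}

\subsection{Total Variation}
As in \cite{Dong2026}, the total variation distance is normalized as $\TV[p\Vert q]=\frac12\int|dp-dq|$. Hence
\begin{align}\label{eq:tv}
\big|\mathbb{E}_p f-\mathbb{E}_q f\big|\le 2\,\TV[p\Vert q]\,\nrm{f}
\end{align}
for bounded measurable $f$. With $\pi$ fixed, write
\begin{align*}
\varepsilon&=\sup_{s,a}\TV\big[\widehat{\mathbb{P}}(\cdot|s,a)\,\Vert\,\mathbb{P}(\cdot|s,a)\big],\\
d_\nu&=\sup_{s}\TV\big[\pi(\cdot|s)\,\Vert\,\nu(\cdot|s)\big].
\end{align*}
Thus $\varepsilon$ is the transition error, $d_\mu$ is the policy mismatch, and $d_\pi=0$.

\section{BAC-PE Analysis}
We first show that the corrected critic is well defined for every policy. We then bound its error and deduce the main theorem of \cite{Dong2026}.

\subsection{Fixed Point and Convergence}
\begin{definition}
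\cite{Dong2026} For a correction coefficient $\eta\ge0$ and a policy $\nu$, the corrected Bellman operator is
\begin{align}\label{eq:operator}
\Th^{\nu}Q=r+\gamma\Ph^{\nu}Q+\eta\big(\Qh^{\mu}-Q\big).
\end{align}
\end{definition}

BAC-PE iterates $\Th^\pi$. It is the case $\nu=\pi$, $\sigma=1$ of the damped rule
\begin{align}\label{eq:iteration}
Q_{k+1}=(1-\sigma)Q_k+\sigma\Th^\nu Q_k,\qquad \sigma>0.
\end{align}

\begin{theorem}\label{thm:conv}
For every $\eta\ge0$ and every policy $\nu$, the operator $\Th^\nu$ has exactly one fixed point $\Qt^\nu$. If $\sigma<2/(1+\gamma+\eta)$, then rule \eqref{eq:iteration} converges geometrically to $\Qt^\nu$ from every $Q_0$. In particular, BAC-PE converges if $\gamma+\eta<1$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

\subsection{Error Bound}
The next theorem is the main result.

\begin{theorem}\label{thm:bound}
For every $\eta\ge0$ and all policies $\pi$ and $\mu$,
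\begin{align}\label{eq:main}
\nrm{\Qt^\pi-Q^\pi}\le\frac{2\gamma\overline r}{(1-\gamma)^2}\Big(\varepsilon+\frac{\eta}{1-\gamma+\eta}\,d_\mu\Big).
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:bound}.
\end{IEEEproof}

The main theorem of \cite{Dong2026} follows in its original form.

\begin{corollary}\label{cor:original}
Let $\widetilde\gamma=\gamma+\eta<1$. Then, for every policy $\pi$,
\begin{align}\label{eq:original}
&\nrm{\Qt^\pi-Q^\pi}\le\frac{2\eta\gamma\overline r\,d_\mu}{(1-\widetilde\gamma)(1-\gamma)^2}\nonumber\\
&\qquad+\frac{2\gamma\overline r\big(1+\eta\nrm{(I-\gamma\Ph^\mu)^{-1}}\big)\,\varepsilon}{(1-\gamma)(1-\widetilde\gamma)}.
\end{align}
\end{corollary}
\begin{IEEEproof}
The operator $(I-\gamma\Ph^\mu)^{-1}=\sum_{k\ge0}(\gamma\Ph^\mu)^k$ has norm at most $1/(1-\gamma)$, with equality on constant functions. The right side of \eqref{eq:original} is therefore the right side of \eqref{eq:main} multiplied by $(1-\gamma+\eta)/(1-\gamma-\eta)\ge1$.
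\end{IEEEproof}

\begin{remark}
The intermediate results of \cite{Dong2026} are by-products of the proof. Its Lemma~2 is \eqref{eq:mu} below. Its Lemma~1 and Theorem~3 are the cases $\widehat{\mathbb{P}}=\mathbb{P}$ of \eqref{eq:mu} and \eqref{eq:original}, respectively. Its Theorem~2 is a rearrangement of \eqref{eq:identity} at $\nu=\pi$. Table~\ref{tab:compare} compares the two proofs.
\end{remark}

\begin{table}[!t]
\centering
\caption{The two proofs of the error bound, given the fixed point}
\label{tab:compare}
\begin{tabular}{lcc}
\toprule
 & \cite[App.~D, E]{Dong2026} & App.~\ref{app:bound}\\
\midrule
Perturbation estimates & 3 & 1\\
Of these, quoted without proof & 1 & 0\\
Operator inversions & 1 & 0\\
Displayed formulas & 13 & 4\\
Admissible $\eta$ & $[0,1-\gamma)$ & $[0,\infty)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Put $\lambda=1/(1+\eta)$. By \eqref{eq:behavior}, the fixed-point equation can be written as
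\begin{align*}
\Qt^\pi=r+(1-\lambda)\gamma\Ph^\mu\Qh^\mu+\lambda\gamma\Ph^\pi\Qt^\pi.
\end{align*}
This is policy evaluation in the reshaped process of \cite{Cheng2021}, built on $\widehat{\mathbb{P}}$ with the estimated behavior value as the heuristic. The correction thus lowers the discount to $\lambda\gamma$, which explains why \eqref{eq:main} needs no restriction on $\eta$. The proofs do not use this interpretation.
\end{remark}

\section{Examples}
The examples below test the sharpness of the results. Corollary~\ref{cor:original} does not depend on them.

\subsection{Optimality of the Coefficients}\label{sec:sharp}
Take states $\{g,b\}$, actions $\{0,1\}$, and parameters $0<\rho<\overline r$ and $p,q\in[0,1]$. The reward is $\rho$ at $(g,0)$ and $-\rho$ elsewhere. Under both kernels, every pair other than $(g,0)$ leads to $b$. From $(g,0)$, the next state is $g$ with probability $1$ under $\mathbb{P}$ and $1-p$ under $\widehat{\mathbb{P}}$. The policy $\pi$ always selects action $0$, while $\mu$ selects action $1$ with probability $q$. Then $\varepsilon=p$ and $d_\mu=q$.

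Let $V=\rho/(1-\gamma)$ and $u=(1-p)(1-q)$. Away from $(g,0)$, the functions $Q^\pi$, $\Qh^\mu$, and $\Qt^\pi$ all equal $-V$. At $(g,0)$ they equal $V$, $V-x$, and $V-y$, where \eqref{eq:behavior} and \eqref{eq:operator} give
\begin{align*}
x=\frac{2\gamma V(1-u)}{1-\gamma u},\qquad
y=\frac{2\gamma Vp+\eta x}{1+\eta-\gamma(1-p)}.
\end{align*}
Hence, as $p,q\to0$, the error $\nrm{\Qt^\pi-Q^\pi}=y$ equals
\begin{align*}
\frac{2\gamma\rho}{(1-\gamma)^2}\Big(p+\frac{\eta}{1-\gamma+\eta}\,q\Big)+O\big((p+q)^2\big).
\end{align*}
Set one of $p,q$ to zero, let the other tend to zero, and let $\rho\uparrow\overline r$. It follows that neither coefficient in \eqref{eq:main} can be reduced, for any $\gamma$ and $\eta$.

\subsection{Necessity of the Condition $\gamma+\eta<1$}
Theorems~1 and~4 of \cite{Dong2026} are stated without this condition, although their proofs use it. At $\gamma+\eta=1$, the right side of \eqref{eq:original} is undefined. For $\gamma+\eta>1$, it is negative whenever $\varepsilon+d_\mu>0$, so the instance in Section~\ref{sec:sharp} with $p>0$ violates it. Corollary~\ref{cor:original} therefore covers every $\eta\ge0$ for which the original theorem is true.

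For convergence, take two states, one action, and $r=0$, and let both kernels exchange the states. The fixed point is $0$. Starting from $Q_0=(1,-1)$, rule \eqref{eq:iteration} gives
\begin{align*}
Q_k=\big(1-\sigma(1+\gamma+\eta)\big)^kQ_0.
\end{align*}
This sequence does not converge if $\sigma\ge2/(1+\gamma+\eta)$. The threshold in Theorem~\ref{thm:conv} is thus exact, and undamped BAC-PE can fail to converge as soon as $\gamma+\eta\ge1$.

The experiments in \cite{Dong2026} use $\eta=0.35$, for which the condition requires $\gamma<0.65$. The bound \eqref{eq:main}, and the convergence of \eqref{eq:iteration} for small $\sigma$, hold at this $\eta$ for every discount factor. These statements concern exact operators and do not cover function approximation.

\section{Conclusion}
This paper derived the error bound of BAC-PE from a single inequality, by treating the behavior critic as the corrected critic of the behavior policy. The argument dispenses with both lemmas of the original proof. It also extends the guarantee to every nonnegative correction coefficient and yields the optimal coefficients for the transition error and the policy mismatch.

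\appendices

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
\begin{IEEEproof}
The map $(1-\sigma)I+\sigma\Th^\nu$ has the same fixed points as $\Th^\nu$. It is affine, with linear part $(1-\sigma(1+\eta))I+\sigma\gamma\Ph^\nu$. Its Lipschitz constant is therefore at most $|1-\sigma(1+\eta)|+\sigma\gamma$, which is below $1$ exactly when $0<\sigma<2/(1+\gamma+\eta)$. Such a $\sigma$ always exists, and Banach's fixed-point theorem gives all the claims.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:bound}}\label{app:bound}
\begin{IEEEproof}
For each policy $\nu$, let $E_\nu=\Qt^\nu-Q^\pi$, and put $L=2\gamma\overline r/(1-\gamma)$. The correction in \eqref{eq:operator} vanishes at $Q=\Qh^\mu$, so \eqref{eq:behavior} shows that $\Qh^\mu$ is the fixed point of $\Th^\mu$. That is, $\Qh^\mu=\Qt^\mu$. Subtracting \eqref{eq:bellman} from $\Qt^\nu=\Th^\nu\Qt^\nu$ therefore gives
\begin{align}\label{eq:identity}
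(1+\eta)E_\nu=\gamma\Ph^\nu E_\nu+\gamma\big(\Ph^\nu-\Pt^\pi\big)Q^\pi+\eta E_\mu.
\end{align}
Passing from $\Ph^\nu$ to $\Ph^\pi$ changes only the law of the next action, and passing from $\Ph^\pi$ to $\Pt^\pi$ changes only the law of the next state. By \eqref{eq:tv} and \eqref{eq:bellman}, the middle term on the right of \eqref{eq:identity} thus has norm at most $2\gamma(d_\nu+\varepsilon)\nrm{Q^\pi}\le L(\varepsilon+d_\nu)$. The first term has norm at most $\gamma\nrm{E_\nu}$, which is finite. Hence, for every $\nu$,
\begin{align}\label{eq:key}
(1-\gamma+\eta)\nrm{E_\nu}\le L(\varepsilon+d_\nu)+\eta\nrm{E_\mu}.
\end{align}
At $\nu=\mu$, the terms containing $\eta$ cancel and leave
\begin{align}\label{eq:mu}
\nrm{E_\mu}\le\frac{L(\varepsilon+d_\mu)}{1-\gamma}.
\end{align}
At $\nu=\pi$, where $d_\pi=0$, inserting \eqref{eq:mu} into \eqref{eq:key} yields
\begin{align}
(1-\gamma+\eta)\nrm{E_\pi}\le\frac{L}{1-\gamma}\big((1-\gamma+\eta)\varepsilon+\eta d_\mu\big),
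\end{align}
which is \eqref{eq:main}.
\end{IEEEproof}

\begin{thebibliography}{00}

\bibitem{Shi2023}
L. Shi, R. Dadashi, Y. Chi, P. S. Castro, and M. Geist, ``Offline reinforcement learning with on-policy Q-function regularization,'' in {\it Proc. ECML PKDD}, 2023.

\bibitem{Huang2024a}
L. Huang, B. Dong, W. Xie, and W. Zhang, ``Offline reinforcement learning with behavior value regularization,'' {\it IEEE Trans. Cybern.}, vol. 54, no. 6, pp. 3692--3704, Jun. 2024.

\bibitem{Dong2026}
B. Dong, L. Huang, N. Pang, and H. Chen, ``Diffusion policy with behavioral advantage correction for offline reinforcement learning,'' 2026, {\it arXiv:2608.02332}.

\bibitem{Huang2024b}
L. Huang, B. Dong, and W. Zhang, ``Efficient offline reinforcement learning with relaxed conservatism,'' {\it IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 46, no. 8, pp. 5260--5272, Aug. 2024.

\bibitem{Chen2025}
H. Chen and Z. Chen, ``Mildly conservative regularized evaluation for offline reinforcement learning,'' 2025, {\it arXiv:2508.05960}.

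\bibitem{Kearns2002}
M. Kearns and S. Singh, ``Near-optimal reinforcement learning in polynomial time,'' {\it Mach. Learn.}, vol. 49, pp. 209--232, 2002.

\bibitem{Lobel2024}
S. Lobel and R. Parr, ``An optimal tightness bound for the simulation lemma,'' 2024, {\it arXiv:2406.16249}.

\bibitem{Cheng2021}
C.-A. Cheng, A. Kolobov, and A. Swaminathan, ``Heuristic-guided reinforcement learning,'' in {\it Proc. Adv. Neural Inf. Process. Syst.}, vol. 34, 2021.

\bibitem{Geng2023}
S. Geng, A. Pacchiano, A. Kolobov, and C.-A. Cheng, ``Improving offline RL by blending heuristics,'' 2023, {\it arXiv:2306.00321}.

\bibitem{Mann1953}
W. R. Mann, ``Mean value methods in iteration,'' {\it Proc. Amer. Math. Soc.}, vol. 4, no. 3, pp. 506--510, 1953.

\end{thebibliography}
\end{document}
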